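# The Exact Order of Convergence of Iterated Optimal Stopping in Portfolio Optimization with Fixed and Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier, Øksendal and Sulem showed that the value function $V$ of a portfolio problem with transaction costs is the limit of the values $v_n$ of a sequence of combined stochastic control and optimal stopping problems. We determine the order of the error $V-v_n$ in their model. There is one stock, utility is a power $\gamma\in(0,1)$, and borrowing and shortselling are excluded. The rates satisfy $0<r<\alpha$ and $\delta>\gamma\alpha$, the fixed cost is $k>0$, and the proportional cost is $\lambda\in[0,1)$. We prove an upper bound at every state, and a matching lower bound when wealth exceeds a constant multiple of $k$. Convergence is polynomial and not geometric. In the natural weighted supremum norm its order is $1/n$ or $1/n^2$, depending on the parameters. At a fixed state with sufficiently large wealth it is $n^{-\beta}$, where $\beta$ is given by a quadratic equation or a Sturm–Liouville problem.

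## 1. INTRODUCTION

We consider the consumption and portfolio problem of Øksendal and Sulem [13], in which every transaction incurs a fixed cost $k>0$ and a proportional cost. The main theorem of Chancelier, Øksendal and Sulem [3, Theorem 3.4] identifies the $n$th step $v_n$ of iterated optimal stopping with the best value obtainable from at most $n$ transactions. Consequently $v_n\uparrow V$. No rate is given there.

For problems with bounded data, and intervention costs that are bounded below and subtracted from the reward, the iteration converges geometrically. This goes back to Hanouzet and Joly [10]; see Reisinger and Zhang [14, Proposition 4.1] for degenerate Hamilton–Jacobi–Bellman (HJB) systems. A bound of order $1/n$ for a two-mode switching problem is given in [9]. These results do not cover the portfolio problem. Its value is unbounded and its costs are paid out of wealth, so the utility cost of a transaction tends to zero as wealth grows.

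We prove that geometric convergence in fact fails, and we find the true order. Assume that $\sigma>0$, $0<r<\alpha$, $0<\gamma<1$, $\delta>\gamma\alpha$ and $0\le\lambda<1$. Theorem 3.1 states that, for all $n\ge1$, $k>0$ and total wealth $z\ge z_0k$, the error lies between two constant multiples of

$$z^\gamma n^{-a}\min\Big\{1,\frac{z}{kn^{a+1}}\Big\}^{p-\gamma}.$$

Here $a\in\{1,2\}$, $p>\gamma$ and $z_0$ do not depend on $k$. With $z$ replaced by $k+z$, the upper bound holds at every state. We know of no earlier rate for this iteration in this model.

Section 2 deals with the problem without fixed cost. In Subsection 2.2 we solve its HJB equation, which was studied in [6, 15] when borrowing is allowed. We use the first-order equation of Hobson, Tse and Zhu [12] and adapt their construction to the borrowing constraint. After a verification lemma (Subsection 2.3), we show that a limit of $n$ transactions causes a loss of exact order $n^{-a}$ (Subsection 2.4).

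The exponent $a$ corresponds to known small-cost scalings: the loss $k^{1/2}$ of Altarovici, Muhle-Karbe and Soner [1] (see also [2]), and the loss $k^{2/3}$ found by Framstad [8] in a singular control problem. Our test functions are in the spirit of the correctors used in such expansions. A limit on the average trading frequency is considered in [4]. These works do not impose a pathwise limit on the number of transactions.

Section 3 restores the fixed cost. We state the main theorem, prove a stability estimate for nearly optimal controls, and combine it with the bounds of Section 2. The last subsection gives the consequences for the iterative method.

## 2. THE PORTFOLIO PROBLEM AND ITS LIMIT WITHOUT FIXED COST

**2.1. The model.** Let $W$ be a Brownian motion with its augmented natural filtration. Between transactions, the amounts $S=(X,Y)$ held in the bank and in the stock satisfy

$$dX=(rX-c)\,dt,\qquad dY=\alpha Y\,dt+\sigma Y\,dW,$$

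where $c\ge0$ is the consumption rate. A transaction of size $\xi$ moves $(x,y)$ to $(x-k-\xi-\lambda|\xi|,\ y+\xi)$.

A control $w$ consists of a progressively measurable $c$, stopping times $0\le\tau_1<\tau_2<\cdots$ tending to infinity (possibly infinite from some index on), and $\mathcal F_{\tau_j}$-measurable sizes $\xi_j$. It is *admissible* from $\zeta=(x,y)=S(0^-)$ if $S$ stays in $\mathcal S_+=[0,\infty)^2$. Simultaneous transactions can be merged into one at no greater cost, and we do this without comment.

Put $u(c)=c^\gamma/\gamma$ and

$$J^w(\zeta)=E\int_0^\infty e^{-\delta t}u(c(t))\,dt .$$

Let $V(\zeta)$ be the supremum of $J^w(\zeta)$ over admissible controls. Let $V_n(\zeta)$ be the supremum over the set $\mathcal W_n$ of admissible controls with at most $n$ transactions. We also allow $k=0$, and then write $V_n^0$. Throughout the paper,

$$\sigma>0,\qquad 0<r<\alpha,\qquad 0<\gamma<1,\qquad \delta>\gamma\alpha,\qquad 0\le\lambda<1. \tag{2.1}$$

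For $k>0$, the iteration of [3] is $v_0=V_0$ and

$$v_n(\zeta)=\sup_{c,\tau}E\Big[\int_0^\tau e^{-\delta t}u(c)\,dt+e^{-\delta\tau}\mathcal Mv_{n-1}(S(\tau))\Big].$$

Here no transaction takes place before $\tau$, and $\mathcal Mv(\zeta)$ is the supremum of $v$ over the states reachable from $\zeta$ by one transaction (zero if there are none). By [3, Lemma 3.1 and Theorem 3.4],

$$v_n=V_n\uparrow V. \tag{2.2}$$

We write $z=x+y$, $Z=X+Y$ and $\pi=y/z$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ refer to positive constants depending only on the parameters in (2.1), never on $k$, $n$ or $\zeta$. Define

$$L^cF=-\delta F+(rx-c)F_x+\alpha yF_y+\tfrac12\sigma^2y^2F_{yy},\qquad \mathcal LF=\sup_{c\ge0}\{L^cF+u(c)\}.$$

If $F_x>0$, the supremum is attained at $c=F_x^{1/(\gamma-1)}$. For a given control and a bounded stopping time $\tau$, put

$$\mathcal J_\tau(F)=E\Big[\int_0^\tau e^{-\delta t}u(c)\,dt+e^{-\delta\tau}F(S(\tau))\Big].$$

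Introduce the Merton fraction and the quadratic function

$$\pi^*=\frac{\alpha-r}{(1-\gamma)\sigma^2},\qquad m(\omega)=\frac{\delta-\gamma\big(r+(\alpha-r)\omega-\frac12(1-\gamma)\sigma^2\omega^2\big)}{1-\gamma}.$$

Let $\hat\pi=\min\{\pi^*,1\}$ and $\hat m=m(\hat\pi)$. Then $m'(\omega)=\gamma\sigma^2(\omega-\pi^*)$, and $m\ge\hat m>0$ on $[0,1]$. Finally, define

$$a=\begin{cases}2&\text{if }\pi^*=1,\text{ or if }\pi^*<1\text{ and }\lambda>0,\\ 1&\text{otherwise,}\end{cases}\qquad \nu=\begin{cases}2&\text{if }\pi^*\le1,\\ 1&\text{if }\pi^*>1.\end{cases} \tag{2.3}$$

Note that $a=\nu$ unless $\lambda=0$ and $\pi^*<1$.

**2.2. The HJB equation without fixed cost.**

**Proposition 2.1.** *There exist $0<\pi_1\le\pi_2\le1$ and Lipschitz functions $\kappa\ge\hat m$, $P\in[1-\lambda,1+\lambda]$ and $g\ge0$ of $\pi\in[0,1]$ with the following properties. The function*

$$U(x,y)=\gamma^{-1}\kappa^{\gamma-1}(x+Py)^\gamma,\qquad U(0)=0,$$

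*has continuous derivatives $U_x,U_y,U_{yy}$ on $\mathcal S_+\setminus\{0\}$, and*

$$U_x=(\kappa(x+Py))^{\gamma-1},\qquad U_y=PU_x,\qquad \mathcal LU=-gU. \tag{2.4}$$

*Let $d=d(\pi)$ be the distance from $\pi$ to $[\pi_1,\pi_2]$.*

(i) *If $\lambda=0$, then $\pi_1=\pi_2=\hat\pi$, $\kappa=\hat m$ and $g\asymp d^\nu$.*

(ii) *If $\lambda>0$, then $\pi_1<\pi_2$, $g\asymp d$, and*

$$1+\lambda-P\asymp((\pi-\pi_1)^+)^2,\qquad P-1+\lambda\asymp((\pi_2-\pi)^+)^a. \tag{2.5}$$

*Moreover, $\pi_2<1$ if $\pi^*<1$, while $\pi_2=1$ and $\kappa(1)=\hat m$ if $\pi^*\ge1$.*

**Proof.** For $\lambda=0$, direct substitution gives $g=(1-\gamma)(m(\pi)-\hat m)$, which proves (i). Let $\lambda>0$.

a) Put $\ell(\omega)=m(\omega)+\gamma\sigma^2\omega(1-\omega)/(2(1-\gamma))$. For $\omega_1\in(0,\hat\pi)$, consider the equation of [12]:

$$\kappa'(\omega)=-\frac{\gamma\kappa Q}{(1-\gamma)(1-\omega)},\qquad Q=\frac{\kappa-m}{\ell-\kappa},\qquad \kappa(\omega_1)=m(\omega_1). \tag{2.6}$$

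Let $\omega_2>\omega_1$ be the next zero of $D=\kappa-m$, or $1$ if there is none. On $(\omega_1,\omega_2)$, the function $\kappa$ decreases. It stays below $\ell$, since $\kappa'\to-\infty$ if $\kappa$ approaches $\ell$ at a point $\omega<1$. We have

$$D'=-m'-RD,\qquad R=\frac{\gamma\kappa}{(1-\gamma)(1-\omega)(\ell-\kappa)}\gtrsim(1-\omega)^{-2}. \tag{2.7}$$

Thus $D\exp(\int R)$ has derivative $-m'\exp(\int R)$.

If $\pi^*<1$, it follows that $\omega_2>\pi^*$. Also $\omega_2<1$, because otherwise $m'\exp(\int R)$ would be positive and nonintegrable near $1$, forcing $D$ to become negative. Both zeros of $D$ are simple.

If $\pi^*\ge1$, then $\omega_2=1$ and $-m'\asymp(1-\omega)^{a-1}$. For large $K$, the function $K(1-\omega)^{a+1}$ is a supersolution of the linear equation (2.7) on a fixed interval ending at $1$. Hence $D=O((1-\omega)^{a+1})$, and therefore $R$ has exact order $(1-\omega)^{-2}$. Now $K^{-1}(1-\omega)^{a+1}$ is a subsolution for large $K$. Consequently $\kappa(1)=m(1)$, and $Q$ has exact order $(1-\omega)^a$ near $1$.

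b) Define

$$\Sigma(\omega_1)=\int_{\omega_1}^{\omega_2}\frac{Q\,d\omega}{\omega(1-\omega)}=\frac{1-\gamma}{\gamma}\int_{\omega_1}^{\omega_2}\frac{-d\log\kappa}{\omega}.$$

The endpoint $\omega_2$ is continuous in $\omega_1$, being a simple zero or identically $1$. Integration by parts in the last integral and bounded convergence show that $\Sigma$ is continuous. Since $\kappa\ge\hat m$,

$$\Sigma(\omega_1)\le\frac{1-\gamma}{\gamma\omega_1}\log\frac{m(\omega_1)}{\hat m}\to0\qquad\text{as }\omega_1\uparrow\hat\pi.$$

On the other hand, $D\lesssim\omega Q$ and $\kappa\le m(0)$. By Fubini's theorem, uniformly in $\omega_1$,

$$\int_{\omega_1}^{\hat\pi}\frac{m(\omega_1)-m(\omega)}{\omega^2}\,d\omega\le\int_{\omega_1}^{\hat\pi}\frac{D}{\omega^2}\,d\omega+\int_{\omega_1}^{\hat\pi}\frac{-d\kappa}{\omega}\lesssim\Sigma(\omega_1).$$

The left side tends to infinity as $\omega_1\downarrow0$, because $m'(0)<0$. We can therefore fix $\omega_1$ with $\Sigma(\omega_1)=\log\frac{1+\lambda}{1-\lambda}$.

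c) Extend $Q$ by zero and $\kappa$ by constants to $[0,1]$. Put

$$P(\omega)=(1+\lambda)\exp\Big(-\int_0^\omega\frac{Q(t)\,dt}{t(1-t)}\Big),\qquad \pi=\frac{\omega}{\omega+P(1-\omega)}.$$

The functions $\kappa$ and $P$ are Lipschitz, and $d\pi/d\omega=P(1+Q)/(\omega+P(1-\omega))^2$ is continuous and positive. We may thus regard $\omega,\kappa,P$ as functions of $\pi$, with $\omega=Py/(x+Py)$. Let $\pi_i$ correspond to $\omega_i$. The orders of the zeros of $Q$ found in a) give (2.5).

By (2.6), the derivative of $\kappa^{\gamma-1}(x+Py)^\gamma$ with respect to $\omega$, for fixed $(x,y)$, vanishes at $\omega=Py/(x+Py)$. This gives the first two identities in (2.4). In particular, $yU_y=\gamma\omega U$. Since $y\,\partial_y\omega=\omega(1-\omega)/(1+Q)$, we get

$$y^2U_{yy}=-\gamma U\Big((1-\gamma)\omega^2+\omega(1-\omega)\frac{Q}{1+Q}\Big),$$

$$\mathcal LU=(1-\gamma)U\Big(\kappa-m-(\ell-m)\frac{Q}{1+Q}\Big).$$

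The last expression vanishes on $[\omega_1,\omega_2]$. Beyond an endpoint $\omega_i$ we obtain $g=(1-\gamma)(m(\omega)-m(\omega_i))\asymp d$. □

We have $U\asymp z^\gamma$ and $U_x\asymp z^{\gamma-1}$. The maximizer in $\mathcal LU$ is $\hat c=\kappa(x+Py)$, and $u(\hat c)=\kappa U$. In all cases we keep the notation $\omega=Py/(x+Py)$.

**2.3. A verification lemma and dynamic programming.** For $q\ge1$, differentiation gives

$$L^{\hat c}(U^qf(\pi))=U^q\mathcal A_qf,\qquad \mathcal A_qf=Af''+B_qf'-\Gamma_qf, \tag{2.8}$$

where

$$\begin{aligned}A&=\tfrac12\sigma^2\pi^2(1-\pi)^2,\\ B_q&=\pi(1-\pi)(\alpha-r-\sigma^2\pi+q\gamma\sigma^2\omega)+\pi\hat c/z,\\ \Gamma_q&=\delta-q(\delta-\kappa-g)-\tfrac12q(q-1)\gamma^2\sigma^2\omega^2.\end{aligned}$$

These coefficients are Lipschitz functions of $\pi$. Moreover, $B_q(1)>0$ and $\Gamma_1=\kappa+g\ge\hat m$.

Let $\mathcal C$ be the class of $C^1$ functions on $[0,1]$ that are piecewise $C^2$, with finitely many break points in $(0,1)$. Write $\|f\|$ for the $C^1$ norm. Differential inequalities are required only off the break points. Put $M=4e^\alpha$.

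We regard a transaction as a motion along a segment, in direction $(-1-\lambda,1)$ for a purchase or $(1-\lambda,-1)$ for a sale, followed by payment of $k$. Along the segment $\pi$ is monotone and $z$ does not increase.

**Lemma 2.2.** *Fix $q\ge1$. Let $\mathcal D=\mathcal S_+\setminus\{0\}$ if $q=1$, and $\mathcal D=\{\zeta\in\mathcal S_+:0<z\le M\}$ otherwise. Let $f\in\mathcal C$ have sufficiently small norm, and put $F=U+U^qf(\pi)$, $F(0)=0$. The constants below may depend on $q$.*

(i) *On $\mathcal D$ we have $F\ge0$, $F_x>0$ and*

$$\mathcal LF\le U\big(-g+U^{q-1}\mathcal A_qf+C\|f\|^2\big). \tag{2.9}$$

(ii) *Along purchases $(+)$ and sales $(-)$ in $\mathcal D$,*

$$\frac{dU}{|d\pi|}=-2G_\pm U,\qquad \frac{dF}{|d\pi|}\le U\big(-G_\pm\pm U^{q-1}f'\big), \tag{2.10}$$

*where $G_+\asymp1+\lambda-P$ and $G_-\asymp P-1+\lambda$.*

(iii) *Let $k\ge0$, let $\tau$ be bounded, and suppose that an admissible control keeps $S$ in $\mathcal D\cup\{0\}$ up to $\tau$. If $\Delta_jF$ denotes the jump of $F(S)$ at $\tau_j$, then*

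$$\mathcal J_\tau(F)\le F(\zeta)+E\int_0^\tau e^{-\delta t}(\mathcal LF)^+dt+E\sum_{\tau_j\le\tau}e^{-\delta\tau_j}(\Delta_jF)^+ . \tag{2.11}$$

*Also, $\Delta_jU\le0$, and for every admissible control*

$$\int_0^te^{-\delta s}u(c)\,ds+e^{-\delta t}U(S(t))+\sum_{\tau_j\le t}e^{-\delta\tau_j}|\Delta_jU| \tag{2.12}$$

*is a supermartingale with initial value $U(\zeta)$. In particular, $V\le U$ and $J^w\le\mathcal J_\tau(U)$.*

**Proof.** On $\mathcal D$ we have $|(U^qf)_x|\lesssim\|f\|U_x$. The function $s\mapsto\sup_c\{u(c)-cs\}$ is a multiple of $s^{\gamma/(\gamma-1)}$, with derivative $-\hat c$ at $s=U_x$. Taylor's formula and (2.8) give (i).

In the two transaction directions, the derivatives of $U$ are $-U_x(1+\lambda-P)$ and $-U_x(P-1+\lambda)$. Those of $\pi$ have absolute value comparable to $1/z$. This gives (ii), since $1+qU^{q-1}f\ge1/2$.

For (iii), apply Itô's formula between transactions, localize away from zero and infinity, and use Fatou's lemma. The origin is absorbing and permits no consumption. The break points cause no difficulty, since $A>0$ there and $\pi$ spends zero time at them. For $F=U$, the same computation shows that (2.12) is a nonnegative local supermartingale. □

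We need the following standard form of dynamic programming.

**Lemma 2.3.** *Let $k\ge0$, let $w$ be admissible, and let $\tau$ be a bounded stopping time.*

(i) *$J^w\le\mathcal J_\tau(V)\le V(\zeta)$.*

(ii) *If $w\in\mathcal W_n$, then $J^w\le\mathcal J_\tau(V_n)$.*

(iii) *If $w$ makes at most $j$ transactions in $[0,\tau]$, then $\mathcal J_\tau(V_n)\le V_{n+j}(\zeta)$.*

**Proof.** The functions $V_n$ are nondecreasing in both coordinates. We first show that $V_n(\theta\zeta)\to V_n(\zeta)$ as $\theta\uparrow1$.

Fix $\epsilon>0$ and a control in $\mathcal W_n$ from $\zeta$. Starting from $\theta\zeta$, imitate it at scale $\theta_j$ after the $j$th transaction, where

$$\theta_0=\theta,\qquad \theta_{j+1}=\theta_j-\frac{(1-\theta_j)k}{(1-\lambda)\epsilon}.$$

As long as the original wealth after a transaction is at least $\epsilon$, the reduction of scale pays for the missing part $(1-\theta_j)k$ of the fixed cost. At the first transaction leaving less than $\epsilon$, stop all activity instead. By (2.12), this loses at most $C\epsilon^\gamma$. Thus $V_n(\theta\zeta)\ge\theta_n^\gamma V_n(\zeta)-C\epsilon^\gamma$ for $\theta$ near $1$, and the claim follows.

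Consequently, $V_n(\zeta)$ is the supremum of $V_n(\zeta')$ over rational points $0\le\zeta'\le\zeta$. The same holds for $V=\sup_nV_n$. These functions are therefore Borel, and nearly optimal controls from $S(\tau)$ can be selected measurably from a countable family. Pasting them at $\tau$ gives (iii) and the second inequality in (i).

The other inequalities follow by conditioning on $\mathcal F_\tau$: almost surely, the shifted control is admissible from $S(\tau)$ and has no more transactions than $w$ (cf. [5]). □

**2.4. The loss caused by a limit on the number of transactions.**

**Theorem 2.4.** *Under (2.1), $U-V_n^0\asymp n^{-a}z^\gamma$ for all $n\ge1$ and $\zeta\in\mathcal S_+$.*

**Proof.** a) We begin with the upper bound. Suppose that $V_n^0\ge(1-\varepsilon)U$ everywhere, with $0<\varepsilon\le1$. Put $h=h_0\varepsilon^{1/\nu}$, where $h_0$ is a small constant. Choose a waiting interval $I$, a target set $I'$ and a function $\varphi$ as follows.

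| Case | $I$ | $I'$ | $\varphi$ |
|---|---|---|---|
| $\lambda>0$ | $[\pi_1,\pi_2]$ | $[\pi_1+h,\pi_2-h]$ | $(\pi-\pi_1)(\pi_2-\pi)$ |
| $\lambda=0,\ \pi^*<1$ | $[\pi^*-h,\pi^*+h]$ | $\{\pi^*\}$ | $h^2-(\pi-\pi^*)^2$ |
| $\lambda=0,\ \pi^*\ge1$ | $[1-2h,1]$ | $\{1-h\}$ | $(1-\pi)(\pi-1+2h)/h$ |

In each case $\varphi$ vanishes at the ends of $I$. On $I$ we have $0\le\varphi\le1$, $g\lesssim h^\nu$ and $|\mathcal A_1\varphi|\le C_0$, with $C_0$ independent of $h_0$ and $\varepsilon$. In the last case this uses $A\lesssim h^2$. Furthermore,

$$\varphi_*:=\min_{I'}\varphi\asymp h^{\nu/a}.$$

By (2.5) and (2.10), one transaction leads from any $\zeta\ne0$ to a state $\zeta'$ with fraction in $I'$ and

$$U(\zeta')\ge(1-Ch^\nu\varphi_*)U(\zeta). \tag{2.13}$$

Indeed, the relative loss is zero if $\lambda=0$, and $O(h^{a+1})$ if $\lambda>0$.

Fix $b_0\in(0,1)$ with $b_0C_0\le\hat m/2$, and put $F=(1-\varepsilon+b_0\varepsilon\varphi)U$. For small $h_0$, we have on $I$

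$$L^{\hat c}F+u(\hat c)\ge U(\varepsilon\hat m-g-b_0C_0\varepsilon)\ge0.$$

Starting from $\zeta'$, consume at the Lipschitz feedback rate $\hat c$ and do not trade until the time $\tau$ at which $\pi$ reaches an end of $I$. At that time $V_n^0\ge F$. By Lemma 2.3(iii) and Itô's formula,

$$V_n^0(\zeta')\ge\mathcal J_{\tau\wedge t}(V_n^0)\ge F(\zeta')-E[e^{-\delta t}U(S(t));\tau>t]\ge F(\zeta')-e^{-\hat mt}U(\zeta').$$

The last inequality uses $\Gamma_1\ge\hat m$. Let $t\to\infty$ and apply (2.13). After decreasing $h_0$ if necessary, we obtain

$$V_{n+1}^0\ge(1-\varepsilon+\tfrac12b_0\varepsilon\varphi_*)U\ge(1-\varepsilon+b_1\varepsilon^{1+1/a})U$$

with a constant $b_1\in(0,1)$. The sequence $\varepsilon_0=1$, $\varepsilon_{n+1}=\varepsilon_n-b_1\varepsilon_n^{1+1/a}$ satisfies $\varepsilon_{n+1}^{-1/a}\ge\varepsilon_n^{-1/a}+b_1/a$. Hence $\varepsilon_n\lesssim n^{-a}$.

b) For the lower bound, choose a smooth $f_0\ge1$ with $\mathcal A_1f_0\ge1$ in a neighborhood of $[\pi_1,\pi_2]$ in $[0,1]$. If $\lambda=0$ and $\pi^*<1$, take $f_0=1+K_0(\pi-\pi^*)^2$. Otherwise take $f_0=e^{K_0\pi}$. A large $K_0$ works because $A>0$ on $(0,1)$ and $B_1(1)>0$.

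For small $\varepsilon$, put $h=K\varepsilon^{1/2}$ if $\lambda>0$, and $h=K\varepsilon^{1/\nu}$ if $\lambda=0$. Define $\Pi_h$ by

$$\Pi_h(\pi_1)=\pi_1,\qquad \Pi_h'=\min\{1,(2-d/h)^+\}.$$

Let $f=\varepsilon f_0\circ\Pi_h$ and $F=U(1-f)$. Then $f\ge\varepsilon$ and $\|f\|\lesssim\varepsilon$.

On $\{d\le h\}$, we have $\mathcal A_1f\ge\varepsilon$. On $\{d>h\}$, there are two cases.

- If $\lambda>0$, then $|\mathcal A_1f|\lesssim\varepsilon/h$ and $g\gtrsim h=K^2\varepsilon/h$.
- If $\lambda=0$, then $|\mathcal A_1f|\lesssim\varepsilon$, because $A|f_0'|\lesssim h$ on $\{d\le2h\}$. Here $g\gtrsim K^\nu\varepsilon$.

Fix $K$ large. By (2.9), $\mathcal LF\le0$ for all small $\varepsilon$.

Next we show that each transaction satisfies

$$\Delta_jF\le C\varepsilon^{1+1/a}\,U(S(\tau_j^-)). \tag{2.14}$$

If $\lambda=0$, then $U$ is unchanged. The oscillation of $f$ is $O(\varepsilon h^2)$ for $\pi^*<1$, and $O(\varepsilon h)$ for $\pi^*\ge1$, which gives (2.14).

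If $\lambda>0$, then $0\le f'\lesssim\varepsilon$, so purchases do not increase $F$. By (2.5) and (2.10), a sale can increase $F$ only while

$$\pi_2-C\varepsilon^{1/a}\le\pi\le\min\{1,\pi_2+2h\}.$$

This interval has length $O(\varepsilon^{1/a})$, since $a=2$ when $\pi_2<1$. So (2.14) holds again.

By (2.12), $E[e^{-\delta\tau_j}U(S(\tau_j^-));\tau_j<\infty]\le U(\zeta)$. Thus (2.11) gives

$$V_n^0\le(1-\varepsilon+Cn\varepsilon^{1+1/a})U.$$

Taking $\varepsilon$ to be a small constant times $n^{-a}$ completes the proof. □

From now on, put $b=1/(a+1)$.

**Corollary 2.5.** *For $k>0$ and $n\ge1$,*

$$n^{-a}z^\gamma\lesssim U-V_n\lesssim z^\gamma\big(n^{-a}+(1+z/k)^{-ab}\big),\qquad U-V\lesssim z^\gamma(1+z/k)^{-ab}. \tag{2.15}$$

**Proof.** The first inequality follows from $V_n\le V_n^0$.

Let $j\ge2$, and suppose that $\theta=1-jk/((1-\lambda)z)\ge0$. Liquidating the part $(1-\theta)\zeta$ of the portfolio provides enough cash for $j$ fixed costs. Hence $V_j(\zeta)\ge\theta^\gamma V_{j-1}^0(\zeta)$, and

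$$U-V_j\lesssim z^\gamma(j^{-a}+jk/z).$$

This bound is trivial if $\theta<0$ or $j=1$. Now take $j=\min\{n,\lfloor(1+z/k)^b\rfloor\}$. If $j\ge2$, then $jk/z\le2j^{-a}$; if $j=1$, use $U\lesssim z^\gamma$. This proves the second inequality. The third follows by letting $n\to\infty$. □

## 3. THE ORDER OF CONVERGENCE OF THE ITERATIVE METHOD

**3.1. The main result.** We first define the exponent $p$.

If $\lambda=0$ or $\pi^*\ge1$, let $p$ be the positive root of

$$\tfrac12\sigma^2\hat\pi^2p(p-1)+\big(r+(\alpha-r)\hat\pi-\hat m\big)p=\delta. \tag{3.1}$$

This equation is $\Gamma_{p/\gamma}(\hat\pi)=0$. Since $\Gamma_1(\hat\pi)>0$, we have $p>\gamma$.

If $\lambda>0$ and $\pi^*<1$, let $p>\gamma$ be a number for which

$$\mathcal A_{p/\gamma}\psi=0\ \text{ on }[\pi_1,\pi_2],\qquad \psi'(\pi_1)=\psi'(\pi_2)=0 \tag{3.2}$$

has a positive solution. Such a number exists. Indeed, $\mathcal A_q$ is a regular Sturm–Liouville operator on $[\pi_1,\pi_2]\subset(0,1)$. Its principal Neumann eigenvalue is continuous in $q$ and lies between $-\max\Gamma_q$ and $-\min\Gamma_q$. It is therefore negative at $q=1$ and positive for large $q$. The theorem below applies to any such $p$, and hence also shows that $p$ is unique.

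Put

$$\beta=a+(a+1)(p-\gamma),\qquad \mathcal E_n(z)=\min\{z^\gamma n^{-a},\ k^{\gamma-p}z^pn^{-\beta}\}.$$

**Theorem 3.1.** *Assume (2.1). There exist $C,z_0\ge1$, depending only on $r,\alpha,\sigma,\gamma,\delta,\lambda$, such that for all $k>0$ and $n\ge1$,*

$$V(x,y)-v_n(x,y)\le C\,\mathcal E_n(k+x+y)\qquad\text{for all }(x,y)\in\mathcal S_+, \tag{3.3}$$

$$V(x,y)-v_n(x,y)\ge C^{-1}\mathcal E_n(x+y)\qquad\text{if }x+y\ge z_0k. \tag{3.4}$$

Corollary 2.5 already gives these bounds when $z$ is large compared with $kn^{a+1}$. For smaller wealth, $V-v_n$ can be far below the errors in (2.15). To reach this range, we need to know how a nearly optimal control carries wealth up to the level $kn^{a+1}$.

**3.2. Stability of nearly optimal controls.** Put $q=p/\gamma$.

**Lemma 3.2.** *If $\lambda>0$, there exist positive $\psi_+,\psi_-\in\mathcal C$ such that both $f_0=\psi_+$ and $f_0=-\psi_-$ satisfy*

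$$\mathcal A_qf_0\le0\ \text{ on }(\pi_1,\pi_2),\qquad f_0'\le0\ \text{ on }[0,\pi_1],\qquad f_0'\ge0\ \text{ on }[\pi_2,1]. \tag{3.5}$$

**Proof.** If $\pi^*<1$, take for both functions the solution of (3.2), extended by constants.

Let $\pi^*\ge1$ and $t=1-\pi$. On $[\pi_1,1]$ we have $g=0$, $\kappa\ge\kappa(1)$ and $\omega\le1$. Since $\Gamma_q(1)=0$, it follows that $0\le\Gamma_q\lesssim t$. So we may take $\psi_+=1$. For $\psi_-=e^{-Kt^2}$,

$$\mathcal A_q\psi_-/\psi_-=4K^2t^2A+2K(tB_q-A)-\Gamma_q.$$

Near $t=0$ we have $tB_q-A\gtrsim t$. On the rest of $[\pi_1,1]$, the factor $t^2A$ is bounded below by a positive constant. The expression is therefore nonnegative for large $K$. Finally, $\psi_-'\ge0$ and $\psi_-'(1)=0$. □

For $\lambda=0$, put $\psi_\pm=1$. In all cases define

$$H_\pm=U^q\psi_\pm(\pi)\asymp z^p,\qquad T=1\wedge\inf\{t:Z(t)\ge Mz\}.$$

Let $N$ be the number of transactions in $[0,T]$. Since $Z$ has no upward jumps, $Z\le Mz$ on $[0,T]$. The process $e^{-\alpha t}Z(t)$ is a nonnegative supermartingale, so

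$$\mathbb P(T<1)\le1/4. \tag{3.6}$$

**Proposition 3.3.** *Let $k\ge0$, $\zeta\ne0$ and $\eta>0$. Suppose that $w$ is admissible and $J^w(\zeta)\ge U(\zeta)-\eta z^\gamma$. Then $k\,EN\lesssim\eta z$. Moreover, for every stopping time $\tau\le T$,*

$$E[e^{-\delta\tau}H_+(S(\tau))]\le(1+C\eta^{1/3})H_+(\zeta), \tag{3.7}$$

$$E[e^{-\delta\tau}H_-(S(\tau))]\ge(1-C\eta^{1/3})H_-(\zeta). \tag{3.8}$$

**Proof.** By scaling the state, the control and $k$, we may assume that $z=1$. On $\{0<z\le M\}$ we have $U_x\gtrsim1$. Each transaction in $[0,T]$ therefore lowers $U$ by at least $k/C$. Now (2.12) and $\mathcal J_T(U)\ge U(\zeta)-\eta$ give $k\,EN\lesssim\eta$.

Estimates (3.7) and (3.8) are trivial if $\eta$ is bounded away from zero. So let $h=\eta^{1/3}$ be small, and let $f_0$ be $\psi_+$ or $-\psi_-$. We shall construct $f\in\mathcal C$ with

$$\|f-h^2f_0\|\lesssim h^3$$

such that, on $\{0<z\le M\}$, the function $F=U+U^qf$ satisfies $\mathcal LF\le Ch^3$ and is not increased by transactions.

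This is enough. By (2.11), we then have $\mathcal J_\tau(F)\le F(\zeta)+Ch^3$, whereas $\mathcal J_\tau(U)\ge U(\zeta)-h^3$. Subtracting and dividing by $h^2$, we get

$$E[e^{-\delta\tau}(U^qf_0)(S(\tau))]\le(U^qf_0)(\zeta)+Ch,$$

which is (3.7) or (3.8).

a) If $\lambda=0$, take $f=h^2f_0$. Then $f'=0$, so transactions do not increase $F$. Also $|\Gamma_q|\lesssim d$ and $g\gtrsim d^2$. Thus (2.9) gives

$$\mathcal LF\le U(-d^2/C+Ch^2d+Ch^4)\le C'h^4.$$

b) Let $\lambda>0$. Define $\chi$ by $\chi(0)=0$ and by requiring that $\chi'$ be the continuous piecewise linear function with values $0,-h,h,0$ at $\pi_1-h,\pi_1,\pi_2,\pi_2+h$, and zero outside these points. Restrict $\chi$ to $[0,1]$, and put

$$f=h^2(f_0+K\chi).$$

We fix $K$ large and then take $h$ small. There are three regions.

- On $(\pi_1,\pi_2)$, we have $|\chi|+|\chi'|+|\chi''|\lesssim h$. By (3.5), $\mathcal A_qf\le CKh^3$.
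- On $\{0<d<h\}$, we have $\chi''=-1$ and $A\gtrsim1$. Hence $\mathcal A_qf\le h^2(C-K/C+CKh)\le0$.
- On $\{d>h\}$, we have $g\gtrsim h$, which dominates $U^{q-1}\mathcal A_qf=O(h^2)$.

So (2.9) gives $\mathcal LF\le Ch^3$.

For sales, it suffices by (2.10) to show that $G_-+U^{q-1}f'\ge0$. If $\pi\ge\pi_2$, then $f'\ge0$. Otherwise put $t=\pi_2-\pi$. Since $f_0'$ is Lipschitz and $f_0'(\pi_2)\ge0$, we have $f_0'\ge-Ct$.

Fix a small constant $b_2>0$. For $t\le b_2h$, we have $\chi'\ge h/2$, and therefore $f'\ge0$. For $t>b_2h$, we have $f'\ge-C'h^2t$, while (2.5) gives $G_-\gtrsim t^2\ge b_2ht$. The required inequality follows for small $h$.

Purchases are treated in the same way with $t=\pi-\pi_1$, using $f_0'(\pi_1)\le0$ and $\chi'(\pi_1)=-h$. Finally, paying the fixed cost does not increase $F$, because $F_x>0$. □

**3.3. Proof of Theorem 3.1.** By (2.2) and scaling, it suffices to estimate $e_n=V-V_n$ for $k=1$. Put

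$$\rho=\tfrac12(1+e^{-\delta})<1,\qquad \theta=\min\{1/2,\ b/(3p)\}.$$

We shall use Jensen's inequality in the following form. Suppose that $Ee^{-\delta\tau}\le\rho$, that $\xi\ge0$, and that $\varphi$ is nondecreasing and concave with $\varphi(0)=0$. Then

$$E[e^{-\delta\tau}\xi]\le\mu\quad\Longrightarrow\quad E[e^{-\delta\tau}\varphi(\xi)]\le\rho\,\varphi(\mu/\rho). \tag{3.9}$$

To see this, complete $\rho^{-1}e^{-\delta\tau}d\mathbb P$ to a probability measure by an atom at $\xi=0$. For convex nondecreasing $\varphi$ with $\varphi(0)=0$, the implication holds with both inequalities reversed.

a) *The upper bound.* Let $G=1+H_+\asymp(1+z)^p$. Functions written without an argument are evaluated at the initial state $\zeta\ne0$.

Choose an $\varepsilon$-optimal control for $V(\zeta)$, with $\varepsilon$ small. By (2.15), Proposition 3.3 applies with $\eta\lesssim(1+z)^{-ab}$. In particular, $EN\lesssim(1+z)^b$. There is thus an integer $j$, independent of $\varepsilon$, with

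$$1\le j\lesssim G^{b/p},\qquad \mathbb P(N\ge j)\le1/4.$$

Put $\tau=T\wedge\tau_j$. By (3.6), $\mathbb P(\tau=1)\ge1/2$, so $Ee^{-\delta\tau}\le\rho$. Write $\mathcal PF=E[e^{-\delta\tau}F(S(\tau))]$. Estimate (3.7) and Lemma 2.3(i), (iii) give

$$\mathcal PG\le(1+C_1G^{-\theta})G,\qquad e_n\le\varepsilon+\mathcal Pe_{n-j}\quad(n>j). \tag{3.10}$$

We now construct a supersolution of this recursion. Let $\rho_1=(1+\rho^\theta)/2$. By (3.9),

$$\mathcal PG^{1-\theta}\le\rho^\theta G^{1-\theta}(1+C_1G^{-\theta})\le\rho_1G^{1-\theta}+C_2.$$

Hence $\Psi=G^{1-\theta}+C_2/(\rho_1-\rho)$ satisfies $\mathcal P\Psi\le\rho_1\Psi$. For a constant $K>1$ to be chosen, define

$$s_n=K\Big(\frac{G}{n^{(a+1)p}}\Big)^\theta,\qquad \Phi_n=\frac{2C_1}{1-\rho_1}\Psi+G+\frac{G}{1+s_n}.$$

Then $\Phi_n$ increases with $n$, and $\Phi_n\asymp G$ uniformly in $n$ and $K$.

For every $K'>0$, the function $\varphi(t)=t+t/(1+K't^\theta)$ is increasing and concave. It satisfies $\varphi(st)\le s\varphi(t)$ for $s\ge1$. Therefore (3.9) and (3.10) give

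$$\mathcal P\Big(G+\frac{G}{1+s_n}\Big)\le(1+C_1G^{-\theta})\Big(G+\frac{G}{1+\rho^{-\theta}s_n}\Big)\le G+\frac{G}{1+\rho^{-\theta}s_n}+2C_1G^{1-\theta}.$$

The last term is absorbed by the decrease of the $\Psi$ term in $\Phi_n$. If $s_n\le1$, then

$$\frac1{1+s_n}-\frac1{1+\rho^{-\theta}s_n}\gtrsim s_n.$$

We conclude that, for a constant $b_3>0$ independent of $K$,

$$\mathcal P\Phi_n\le(1-b_3s_n)\Phi_n\qquad\text{if }s_n\le1. \tag{3.11}$$

At such a state, since $\theta\le b/p$,

$$j/n\lesssim G^{b/p}/n=(s_n/K)^{b/(p\theta)}\le s_n/K.$$

Fix $K$ so large that $s_n\le1$ implies

$$j\le n/2,\qquad (n-j)^{-\beta}\le(1+b_3s_n)n^{-\beta}. \tag{3.12}$$

If instead $s_n>1$, then $1+z\gtrsim n^{a+1}$. By (2.15),

$$e_n\le U-V_n\lesssim z^\gamma n^{-a}\lesssim n^{-\beta}G.$$

Choose $C_*$ such that $e_n\le C_*n^{-\beta}\Phi_n$ whenever $s_n>1$. We prove this inequality at all states by induction on $n$. It holds at the origin, where $e_n=0$, and for $n=1$, since $s_1\ge K>1$. If $s_n\le1$, then (3.10)–(3.12) and the induction hypothesis give

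$$e_n\le\varepsilon+C_*(n-j)^{-\beta}\mathcal P\Phi_{n-j}\le\varepsilon+C_*(n-j)^{-\beta}\mathcal P\Phi_n\le\varepsilon+C_*n^{-\beta}\Phi_n.$$

Letting $\varepsilon\downarrow0$ completes the induction.

Thus $e_n\lesssim n^{-\beta}(1+z)^p$, which is (3.3) when $1+z\le n^{a+1}$. For $1+z>n^{a+1}$, estimate (3.3) follows directly from (2.15).

b) *The lower bound.* Write $e_n=(U-V_n)-(U-V)$. By (2.15), there is a constant $L\ge1$ such that

$$e_n\gtrsim z^\gamma n^{-a}\qquad\text{for }z\ge Ln^{a+1}. \tag{3.13}$$

Fix $n$, and let $0<z<Ln^{a+1}$. Choose an $\varepsilon$-optimal control for $V_n(\zeta)$, with $\varepsilon$ small. By (2.15), Proposition 3.3 again applies with $\eta\lesssim(1+z)^{-ab}$.

Now write $\mathcal PF=E[e^{-\delta T}F(S(T))]$ and $H=H_-$. By (3.6), $\mathcal P1\le\rho$. Estimate (3.8) and Lemma 2.3(i), (ii) give

$$\mathcal PH\ge H-C_3H^{1-\theta},\qquad e_n\ge\mathcal Pe_n-\varepsilon. \tag{3.14}$$

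Define the convex nondecreasing function

$$\varphi(t)=(t-K_1t^{1-\theta})^+,\qquad K_1=\frac{C_3}{1-\rho^\theta}.$$

If $\varphi(H)>0$, then $\mu=H-C_3H^{1-\theta}$ lies in $(0,H]$. The convex form of (3.9) yields

$$\mathcal P\varphi(H)\ge\mu-K_1\rho^\theta\mu^{1-\theta}\ge H-(C_3+K_1\rho^\theta)H^{1-\theta}=\varphi(H). \tag{3.15}$$

The inequality $\mathcal P\varphi(H)\ge\varphi(H)$ is also true when $\varphi(H)=0$.

By (3.13), we can choose $b_4>0$, independent of $n$, such that

$$\Theta:=b_4n^{-\beta}\varphi(H)-e_n\le0\qquad\text{for }Ln^{a+1}\le z\le MLn^{a+1}.$$

Let $\overline\Theta<\infty$ be the supremum of $\Theta^+$ on $\{z\le MLn^{a+1}\}$. Starting from $0<z<Ln^{a+1}$, the state $S(T)$ belongs to this set. So (3.14) and (3.15) give

$$\Theta\le\mathcal P\Theta+\varepsilon\le\rho\overline\Theta+\varepsilon.$$

Since $\varepsilon$ is arbitrary and $\Theta(0)=0$, we obtain $\overline\Theta\le\rho\overline\Theta$. Hence $\overline\Theta=0$.

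Choose $z_0\ge1$ so that $\varphi(H)\ge H/2$ for $z\ge z_0$. Then $e_n\gtrsim n^{-\beta}z^p$ for $z_0\le z<Ln^{a+1}$. Together with (3.13), this proves (3.4). □

**3.4. Consequences for the iterative method.**

**Corollary 3.4.** *Assume (2.1) and $k>0$. The following estimates hold with constants independent of $k$.*

(i) *For all $n\ge1$,*

$$\sup_{\mathcal S_+}\frac{V-v_n}{(k+x+y)^\gamma}\asymp n^{-a}.$$

(ii) *If $z\ge z_0k$ and $n\ge(z/k)^{1/(a+1)}$, then*

$$V(x,y)-v_n(x,y)\asymp k^{\gamma-p}z^pn^{-\beta}.$$

*In particular, the convergence is not geometric at any state with $z\ge z_0k$.*

(iii) *Let $L\ge z_0k$ and $0<\varepsilon<1$. The least $n\ge1$ for which $V-v_n\le\varepsilon L^\gamma$ on $\{x+y\le L\}$ is of order*

$$\min\Big\{\varepsilon^{-1/a},\ \big(\varepsilon^{-1}(L/k)^{p-\gamma}\big)^{1/\beta}\Big\}.$$

**Proof.** The function $\mathcal E_n$ is increasing, and $\mathcal E_n(k+z)\asymp\mathcal E_n(z)$ for $z\ge k$. The three statements follow from (3.3) and (3.4), with $z\ge\max\{z_0,n^{a+1}\}k$ for the lower bound in (i). □

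The numerical example of [3] has $\sigma=\gamma=0.3$, $\alpha=0.11$, $r=0.07$, $\delta=0.1$ and $\lambda=0.1$. Here $\pi^*\approx0.635$, so the weighted error in (i) has exact order $n^{-2}$. With the same parameters but $\lambda=0$, its order is $n^{-1}$. In that case (3.1) gives $p\approx3.32$ and the pointwise exponent $\beta\approx7.04$.

**Remark 3.5.** The constants are not claimed to be uniform as $\lambda\downarrow0$ or $\pi^*\to1$, where $a$ can change. Our results concern the exact iterates on $\mathcal S_+$. The truncated and discretized problem solved in [3, Subsection 3.3] is a different one, for which geometric estimates such as that of [7, Theorem 3.4] are the relevant comparison.
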